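# Sharp Limits to the Improvement of Ridge-type Covariance Estimators When the Dimension Far Exceeds the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of a $p\times p$ covariance matrix $\Sigma$ under quadratic loss from $n+1$ observations $\mu+\Sigma^{1/2}u_j$, as $n\to\infty$ and $n/p\to0$. Here $\Sigma^{1/2}$ is the symmetric root, the components of the $u_j$ are i.i.d. with a finite fourth moment, and $\Sigma$ is well-conditioned and not asymptotically spherical. In this range, ridge-type shrinkage lowers the risk of the spherical estimator by an amount of order $n/p$.

For component distributions of finite entropy, we find the exact constant in the largest reduction that any estimator can guarantee over the matrices with given eigenvalues and diffuse entries. The restriction to diffuse entries is not needed when the eigenvalues take two values. The constant is an explicit function of the Fisher information of a normally smoothed component, and it is attained without knowledge of the distribution or the eigenvalues. It equals the ridge-type constant if and only if the distribution is normal, and the ratio of the two can be arbitrarily large. For discrete distributions with known support, we show that the best reduction averaged over eigenvectors has a different, strictly larger constant.

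*Key words and phrases:* Covariance matrix, Fisher information, high dimension, minimax lower bound, non-normal distribution, ridge-type estimator, transportation inequality.

## 1 Introduction

When there are more variables than observations, the sample covariance matrix is singular, and the usual remedy is to shrink it toward a multiple of the identity. Linear rules of this kind were developed by Ledoit and Wolf (2004), Fisher and Sun (2011), Kubokawa and Srivastava (2013) and Ikeda, Kubokawa and Srivastava (2016). Nonlinear shrinkage of the sample eigenvalues was developed by Ledoit and Péché (2011) and Ledoit and Wolf (2012); see Bodnar, Derumigny and Parolya (2026) for a recent construction. The optimality results in these papers concern estimators which retain the sample eigenvectors.

To describe the problem, let

$$x_j=\mu+Fu_j,\qquad j=1,\dots,N,\qquad n=N-1,\tag{1.1}$$

where $F$ is the positive definite square root of $\Sigma$, and $u_j$ has mean zero and identity covariance matrix. Put $a_r=\mathrm{tr}[\Sigma^r]/p$, and let $R(\Sigma,\widehat\Sigma)=E\,\mathrm{tr}[(\widehat\Sigma-\Sigma)^2]/p$ be the risk. Let $S$ be the unbiased sample covariance matrix and $\hat a_1=\mathrm{tr}[S]/p$.

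Kubokawa and Srivastava (2013) considered estimators $w_1S+w_2\hat a_1I$ with random weights in this model. For normal and non-normal distributions alike, they found that the leading term of the risk is minimized by a plug-in version of

$$\widehat\Sigma_\tau=wS+(1-w)\hat a_1I,\qquad w=\frac{n\tau}{n\tau+p},\tag{1.2}$$

where $\tau$ is the measure of non-sphericity $a_2/a_1^2-1$.

Suppose that $n/p\to0$. The spherical estimator $\hat a_1I$ has risk $a_2-a_1^2+O((np)^{-1})$, and the whole advantage of (1.2) over it is of order $n/p$. We therefore measure an estimator by its *gain*

$$\Delta(\Sigma,\widehat\Sigma)=\frac{p}{na_1^2}\big\{a_2-a_1^2-R(\Sigma,\widehat\Sigma)\big\}.\tag{1.3}$$

The gain of (1.2) tends to $\tau^2$. The remainder $O(n^{-1})$ in the risk expansion of Kubokawa and Srivastava is negligible on this scale when $n\asymp p^\delta$ with $\delta>1/2$, which is the range of their non-normal theory. Three questions arise.

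(I) What is the largest gain available when all estimators are allowed?

(II) The ridge-type gain does not depend on the distribution. Is the same true of the largest gain?

(III) Can the largest gain be attained when the distribution and the eigenvalues are unknown?

We answer these questions for i.i.d. components and bounded spectra, under conditions (A1)–(A3) below. In Section 2 we show that, for a component distribution of finite entropy, no estimator can guarantee a limiting gain above

$$\Gamma(\rho)=\tau^2+2\rho M_{12}^2+\rho^2M_{22}^2 .$$

Here $M_{12}$ and $M_{22}$ are explicit functions of the spectrum, and $\rho\in[0,1)$ measures non-normality. The bound exceeds $\tau^2$ for every non-normal distribution. In Section 3 we give an estimator which attains the bound uniformly over matrices with diffuse entries, and over all eigenvectors when there are two distinct eigenvalues. We also show that discrete distributions behave differently. The proofs are in Section 4.

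Entrywise transformations are known to help in low-rank problems with non-normal noise; see Perry, Wein, Bandeira and Moitra (2018). The closest work is that of Jung, Chung and Lee (2021). They showed that such a transformation lowers the detection threshold of principal component analysis in model (1.1) when $\Sigma-I$ has rank one. Here $\Sigma-a_1I$ has rank of order $p$, and the main task is to bound the performance of all estimators.

Our bound reduces the problem to a scalar normal channel. A reduction of this type was proved by Barbier, Ko and Rahman (2024) for a different model, the spiked Wigner model with slowly growing rank. We use an entropy argument which covers every $n=o(p)$. To our knowledge, neither the constant $\Gamma(\rho)$ nor a matching pair of bounds for non-normal distributions in this problem has appeared before.

## 2 A Lower Bound for the Risk of All Estimators

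The components of $u_1,\dots,u_N$ are independent with a common distribution $P$, which does not depend on $(n,p)$. It has mean zero, variance one and fourth moment $K_4+3<\infty$. This is a special case of the moment factorization assumed by Kubokawa and Srivastava (2013). Let $\Lambda=\Lambda_p$ be the diagonal matrix of eigenvalues of $\Sigma$. We use the following conditions.

(A1) $n\to\infty$ and $n/p\to0$.

(A2) The eigenvalues lie in $[1/C_0,C_0]$ for a constant $C_0$. The quantities $a_{1/2},a_1,a_{3/2},a_2$ converge, and the limit of $a_2/a_1^2-1$ is positive.

(A3) $P$ has a density $f$ with $\int f\log f<\infty$.

Every bounded density satisfies (A3); no smoothness is required.

Let $\mathcal O=\{H\Lambda H^t:H\text{ orthogonal}\}$, and let $\pi$ be the distribution on $\mathcal O$ induced by Haar measure. The class $\mathcal D$ of matrices with *diffuse entries* consists of those $\Sigma\in\mathcal O$ for which

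$$\sum_{k,l}\big\{(F-a_{1/2}I)_{kl}^4+(\Sigma-a_1I)_{kl}^4\big\}\le p/\sqrt n .\tag{2.1}$$

It contains most of $\mathcal O$: we show in Section 4 that $\pi(\mathcal D)=1-O(\sqrt n/p)$.

From now on, $\tau$ denotes the limit of $a_2/a_1^2-1$. Put

$$\alpha=\lim a_{1/2}/a_1^{1/2},\qquad \beta=\sqrt{1-\alpha^2},\qquad \eta=\lim a_{3/2}/a_1^{3/2}.$$

Condition (A2) implies $0<\alpha<1$. Define a symmetric $2\times2$ matrix $M$ by

$$M_{11}=\tau,\qquad M_{12}=\frac{\eta-\alpha-\alpha\tau}{\beta},\qquad M_{22}=\frac{\alpha^2\tau-2\alpha(\eta-\alpha)}{\beta^2},\tag{2.2}$$

and let $\Gamma(r)=\tau^2+2rM_{12}^2+r^2M_{22}^2$.

The distribution enters through a scalar problem. For independent $u\sim P$ and $g\sim\mathcal N(0,1)$, put

$$y=\alpha u+\beta g,\qquad z=\beta u-\alpha g,\qquad \psi(y)=E[z\mid y],\qquad \rho=E[\psi(y)^2].\tag{2.3}$$

Let $q$ be the density of $y$, and let $J=\int(q')^2/q$ be its Fisher information.

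We first record what shrinkage of eigenvalues can achieve. Let $X=(x_1-\mu,\dots,x_N-\mu)$, and let $\mathcal E$ be the space of matrices $cI+XAX^t$ with $A$ symmetric. It contains $w_1S+w_2\hat a_1I$ for all weights, and more generally every orthogonally equivariant function of $S$.

**Proposition 2.1** *Assume* (A1) *and* (A2). *Let $\widehat\Sigma_{\mathcal E}$ be the oracle which minimizes the loss over $\mathcal E$. Then the gains of $\widehat\Sigma_\tau$ and $\widehat\Sigma_{\mathcal E}$ both tend to $\tau^2$, uniformly on $\mathcal O$.*

The main result applies to all estimators.

**Theorem 2.1** *Assume* (A1)–(A3). *For every sequence of estimators $\widehat\Sigma$, even one which uses $\mu$, $P$ and $\Lambda$,*

$$\limsup\int\Delta(\Sigma,\widehat\Sigma)\,d\pi(\Sigma)\le\Gamma(\rho),\qquad \limsup\ \inf_{\Sigma\in\mathcal D}\Delta(\Sigma,\widehat\Sigma)\le\Gamma(\rho).\tag{2.4}$$

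*Without* (A3), *both inequalities hold with $\Gamma(1)$ in place of $\Gamma(\rho)$.*

The next proposition compares this bound with the ridge-type gain.

**Proposition 2.2** *Under* (A2), *we have $\rho=\beta^2(J-1)/\alpha^2<1$ and*

$$\Gamma(1)>\Gamma(\rho)\ge\frac{J^2}{2J-1}\,\tau^2 .$$

*Moreover, $\Gamma(\rho)=\tau^2$ if and only if $P$ is normal.*

**Proof.** Since $z=(\beta y-g)/\alpha$ and $E[g\mid y]=-\beta q'(y)/q(y)$, we have $\psi(y)=(\beta/\alpha)\{y+q'(y)/q(y)\}$. This gives the formula for $\rho$. It also shows that $J=1$ exactly when $y$, and hence $u$, is normal. The conditional distribution of $u$ given $y$ is nondegenerate, so $\rho<E[z^2]=1$.

From (2.2), $\alpha^2\tau+2\alpha\beta M_{12}+\beta^2M_{22}=0$. Thus $(M_{12},M_{22})\ne(0,0)$, and $\Gamma$ is strictly increasing on $[0,1]$. If $\rho>0$, the Cauchy–Schwarz inequality gives

$$\alpha^4\tau^2\le\{\Gamma(\rho)-\tau^2\}\Big(\frac{2\alpha^2\beta^2}{\rho}+\frac{\beta^4}{\rho^2}\Big)=\{\Gamma(\rho)-\tau^2\}\frac{\alpha^4(2J-1)}{(J-1)^2},$$

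which completes the proof. □

**Remark 2.1** The constant has the following interpretation. If the $u_j$ were observed, the Bayes estimator under $\pi$ would be close to a quadratic form in $x_j$ and $u_j$, with gain $\Gamma(1)$. They are not observed, but each coordinate of $x_j$ is a noisy copy of the same coordinate of $u_j$, as in (2.3). Denoising one coordinate at a time yields $\Gamma(\rho)$.

The difficulty is that the posterior distribution of the $u_j$ is far from a product in total variation. It obeys the exact constraints

$$u_i^t(x_j-\mu)=u_j^t(x_i-\mu),\qquad 1\le i<j\le N.\tag{2.5}$$

Theorem 2.1 shows that these constraints add nothing to the limiting gain under (A3). Section 3.2 shows that they do add to it for discrete distributions.

## 3 Estimators Attaining the Bounds

We set two observations aside and use them to fit a linear combination of matrices built from the others. Sample splitting was used in covariance estimation by Lam (2016), among others. The fitting step is linear aggregation in the sense of Rigollet and Tsybakov (2007).

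Write $\langle A,B\rangle=\mathrm{tr}[A^tB]$, $\|A\|^2=\langle A,A\rangle$ and $\Sigma_0=\Sigma-a_1I$. Put $m=N-2$ and $v=(x_{N-1}-x_N)/\sqrt2$. Let $\mathcal L$ be a linear space of symmetric matrices which contains $I$ and is determined by $x_1,\dots,x_m$. Define $\widehat\Sigma_{\mathcal L}$ to be the orthogonal projection of $vv^t$ onto $\mathcal L$.

**Lemma 3.1** *Assume* (A1) *and* (A2), *and suppose that $\dim\mathcal L$ has a nonrandom bound which is $o(n)$. Then, for any random $A\in\mathcal L$, which may depend on the parameters,*

$$\Delta(\Sigma,\widehat\Sigma_{\mathcal L})\ge\frac{2E\langle\Sigma_0,A\rangle-E\|A\|^2}{na_1^2}-o(1),\tag{3.1}$$

*uniformly on $\mathcal O$.*

**Proof.** For a symmetric matrix $B$,

$$\mathrm{Var}(u_1^tBu_1)=2\|B\|^2+K_4\sum_kB_{kk}^2\le(2+|K_4|)\|B\|^2.\tag{3.2}$$

The same bound holds for $(u_{N-1}-u_N)/\sqrt2$. Let $\{B_i\}$ be an orthonormal basis of $\mathcal L$. Given $x_1,\dots,x_m$, the expectation of $\|\widehat\Sigma_{\mathcal L}-\Sigma\|^2$ is

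$$\mathrm{dist}(\Sigma,\mathcal L)^2+\sum_i\mathrm{Var}(v^tB_iv)\le\|\Sigma_0-A\|^2+(2+|K_4|)C_0^2\dim\mathcal L .$$

Since $\|\Sigma_0\|^2=p(a_2-a_1^2)$, the lemma follows. □

### 3.1 Case of an unknown distribution

Let $t_1=0,t_2,\dots$ enumerate the rationals. Let $\mathcal T_\nu$ be the span of the functions $x$, $\cos t_ix$ and $\sin t_ix$ for $i\le\nu$. Functions act on vectors and matrices entrywise. With $\bar x=m^{-1}\sum_{j\le m}x_j$, let $\Phi_\phi$ be the $p\times m$ matrix with columns

$$\phi(x_j-\bar x)-\frac1m\sum_{i\le m}\phi(x_i-\bar x),\qquad j=1,\dots,m.$$

Let $S_1,S_2,S_3$ be the unbiased sample covariance matrices of three disjoint groups, each containing $\lfloor m/3\rfloor$ of the first $m$ observations. Take $\mathcal L$ to be the span of

- the identity $I$;
- the matrices $\Phi_\phi\Phi_\chi^t+\Phi_\chi\Phi_\phi^t$ for $\phi,\chi\in\mathcal T_{\lfloor n^{1/3}\rfloor}$;
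- the entrywise products $(S_1-cI)\circ(S_2-cI)\circ(S_3-cI)$ for $c\in\mathbb R$.

The last family spans at most four dimensions and is needed only for part (iii) below. Thus $\dim\mathcal L=O(n^{2/3})$. Denote the resulting estimator by $\widehat\Sigma_*$. It is computed by linear least squares and uses no knowledge of $\mu$, $P$ or $\Lambda$.

**Theorem 3.1** *Assume* (A1) *and* (A2). *Then:*

(i) $\liminf\ \inf_{\Sigma\in\mathcal D}\Delta(\Sigma,\widehat\Sigma_*)\ge\Gamma(\rho)$.

(ii) $\liminf\ \inf_{\Sigma\in\mathcal O}\Delta(\Sigma,\widehat\Sigma_*)\ge\tau^2$.

(iii) *If $\Lambda$ has two distinct diagonal values, then* (i) *holds with $\mathcal O$ in place of $\mathcal D$.*

The estimator can be made positive definite by raising its eigenvalues below $1/n$ to $1/n$. For $n\ge C_0$, this is a projection onto a convex set containing $\Sigma$, so it cannot increase the loss.

Theorems 2.1 and 3.1 together determine the minimax risk.

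**Corollary 3.1** *Under* (A1)–(A3),

$$\inf_{\widehat\Sigma}\sup_{\Sigma\in\mathcal D}R(\Sigma,\widehat\Sigma)=a_2-a_1^2-\frac np\,a_1^2\{\Gamma(\rho)+o(1)\}.\tag{3.3}$$

*The same holds over $\mathcal O$ if $P$ is normal or if $\Lambda$ has two distinct diagonal values. The ridge-type estimator $\widehat\Sigma_\tau$ attains* (3.3) *if and only if $P$ is normal.*

**Example 3.1** Let $0<\tau<1$. Suppose that half of the eigenvalues equal $1+\sqrt\tau$ and half equal $1-\sqrt\tau$. Then $2\alpha\beta=\sqrt\tau$, $M_{12}^2=\tau(1-\tau)$ and $M_{22}=-\tau$. The ratio of the minimax gain over $\mathcal O$ to the ridge-type gain is

$$\frac{\Gamma(\rho)}{\tau^2}=1+\rho^2+\frac{(1-\tau)(J-1)}{2\alpha^4}.$$

Let $J_P\in[1,\infty]$ be the Fisher information of $P$. As $\tau\to0$, we have $J\to J_P$, because Fisher information is lower semicontinuous and $J\le J_P/\alpha^2$. The ratio therefore tends to $(1+J_P)/2$.

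This limit is $3/2$ for the Laplace distribution, and it is infinite for the uniform and exponential distributions. All three satisfy (A3). Thus even the oracle $\widehat\Sigma_{\mathcal E}$ may obtain an arbitrarily small fraction of the available gain. □

**Remark 3.1** Condition (A1) allows $p/n$ to diverge arbitrarily slowly. Hence, for fixed $P$ and $(\Lambda_p)$ and any $\varepsilon>0$, the term $o(1)$ in (3.3) is at most $\varepsilon$ in absolute value once $n$ and $p/n$ exceed some constant. In particular, (3.3) also describes the limiting risk when $p/n$ tends to a large finite value.

### 3.2 Case of discrete distributions

Condition (A3) cannot be removed from the first inequality in (2.4).

**Theorem 3.2** *Assume* (A1) *and* (A2), *and let $P$ be supported on a known countable set. Then there are estimators $\widehat\Sigma$ and $\pi$-null sets $\mathcal N\subset\mathcal O$ such that*

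$$\liminf\ \inf_{\Sigma\in\mathcal O\setminus\mathcal N}\Delta(\Sigma,\widehat\Sigma)\ge\Gamma(1).$$

*Consequently, the largest $\pi$-average gain tends to $\Gamma(1)$, which exceeds $\Gamma(\rho)$.*

The estimator recovers the centered $u_j$ from (2.5) by exhaustive search, and it is not meant for practical use. Recovery of discrete unknowns from an exact real linear relation is familiar in regression; see Gamarnik and Zadik (2018).

## 4 Proofs

We may take $\mu=0$. After dividing the data by a constant, we may also assume $a_1\to1$. This only replaces the frequencies $t_i$ by another dense sequence. The letter $C$ denotes constants which do not depend on $(n,p)$. The operator and nuclear norms are written $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. For random matrices, $V\approx V'$ means $E\|V-V'\|^2=o(Np)$.

**[1] Preliminaries.** Put $F_1=F$ and $F_2=(I-\alpha F)/\beta$. Direct calculation gives

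$$\mathrm{tr}[F_aF_b]/p\to\delta_{ab},\qquad \mathrm{tr}[\Sigma_0F_aF_b]/p\to M_{ab}.\tag{4.1}$$

Let $U=(u_1,\dots,u_N)$, $X=F_1U$, $Z=F_2U$ and $W=(X,Z)$. Then $U=\alpha X+\beta Z$.

If $B$ is symmetric with bounded operator norm, every entry of $U^tBU$ has variance $O(p)$. Hence, uniformly on $\mathcal O$,

$$E\|W^tW/p-I_{2N}\|^2=o(N),\qquad E\|W^t\Sigma_0W/p-M\otimes I_N\|^2=o(N).\tag{4.2}$$

Let $\mathrm{pol}(V)$ be a measurable choice of matrix with orthonormal columns such that $V=\mathrm{pol}(V)(V^tV)^{1/2}$. Among matrices with orthonormal columns, it is nearest to any positive multiple of $V$. For $Q=\mathrm{pol}(W)$, we have

$$\sqrt p\,Q\approx W,\qquad E\|Q^t\Sigma_0Q-M\otimes I_N\|_1=o(N).\tag{4.3}$$

The first relation follows from (4.2) and $|\sqrt\lambda-1|\le|\lambda-1|$. The second follows from the first and (4.2), using $\|AB\|_1\le\|A\|\|B\|$ and $\|A\|_1\le\sqrt{\mathrm{rank}A}\,\|A\|$. The same argument applies to $X$ alone, with $\tau I_N$ in place of $M\otimes I_N$.

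For a pair $V=(V_1,V_2)$ of matrices of equal size, define

$$\mathcal A(V)=\frac1p\sum_{a,b=1}^2M_{ab}V_aV_b^t .$$

Then

$$\|\mathcal A(V)-\mathcal A(V')\|_1\le Cp^{-1}\|V-V'\|(\|V\|+\|V'\|).\tag{4.4}$$

Suppose that $V_1$ and $V_2$ have $N'\sim N$ columns, and let $w_j$ be the $p\times2$ matrix formed by their $j$th columns. Assume that the $w_j$ are i.i.d., that $w_1^tw_1/p\to\mathrm{diag}(1,r)$ in $L^2$, and that $\|E[w_1Mw_1^t]\|^2=O(p)$. Expanding the square gives

$$E\|\mathcal A(V)\|^2=N'E\,\mathrm{tr}[(Mw_1^tw_1/p)^2]+O(N^2/p)=N\Gamma(r)+o(N).\tag{4.5}$$

**[2] Proof of Proposition 2.1.** We have

$$R(\Sigma,\widehat\Sigma_\tau)=w^2E\|S-\Sigma\|^2/p+(1-w)^2(a_2-a_1^2)+(1-w^2)\mathrm{Var}(\hat a_1).$$

Here $E\|S-\Sigma\|^2/p=\{pa_1^2+O(1)\}/n$, $\mathrm{Var}(\hat a_1)=O((np)^{-1})$ and $w\sim n\tau/p$. So the gain tends to $2\tau^2-\tau^2=\tau^2$.

Let $Q_X=\mathrm{pol}(X)$. The space of matrices $cI+Q_XAQ_X^t$ contains $\mathcal E$. The projection of $\Sigma_0$ onto it has squared norm

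$$\|Q_X^t\Sigma_0Q_X\|^2+(\mathrm{tr}[Q_X^t\Sigma_0Q_X])^2/(p-N).$$

Since $Q_X^t\Sigma_0Q_X$ has bounded operator norm, the version of (4.3) for $X$ shows that the expectation of this quantity is $N\tau^2+o(N)$. Hence the gain of the oracle is at most $\tau^2+o(1)$. It is at least the gain of $\widehat\Sigma_\tau$, which belongs to $\mathcal E$. □

**[3] Reduction of the Bayes risk.** In steps [3]–[6], $\Sigma$ has distribution $\pi$ and is independent of $U$. Put $B=E[\Sigma_0\mid X]$. Then $\mathrm{tr}B=0$ and $\|B\|_{\rm op}\le C_0$. The Bayes risk is $a_2-a_1^2-E\|B\|^2/p$, so we must bound $E\|B\|^2/N$.

Given $U$, the pairs $(\Sigma,X)$ and $(O\Sigma O^t,OX)$ have the same distribution for every orthogonal $O$ with $OU=U$. Thus the conditional distribution of $\Sigma$ given $W$ is invariant under conjugation by orthogonal matrices fixing $W$. Average over those which fix $Q$. With $\Pi=QQ^t$, this gives

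$$E[\Sigma_0\mid W]=E[\Pi\Sigma_0\Pi+c(I-\Pi)\mid W],\qquad c=-\frac{\mathrm{tr}[\Pi\Sigma_0]}{p-2N}=O(N/p).$$

Because $\mathrm{tr}B=0$, we have $c\langle B,I-\Pi\rangle=O(N^2/p)$. Now $E\|B\|^2=E\langle B,\Sigma_0\rangle$, so (4.3) and (4.4) yield

$$E\|B\|^2=E\langle B,Q(M\otimes I_N)Q^t\rangle+o(N)=E\langle B,\mathcal A(X,Z)\rangle+o(N).\tag{4.6}$$

Since $\|M\otimes I_N\|^2=N\Gamma(1)$, the first equality gives $\limsup E\|B\|^2/N\le\Gamma(1)$. This step has not used (A3).

**[4] A normal randomization.** Assume (A3). We first check that $W$ has full column rank almost surely for large $p$.

By (A1) and (A2), no eigenvalue has multiplicity above $p-N$. There are therefore $N$ disjoint pairs of eigenvectors, with distinct eigenvalues within each pair. Taking $u_j$ to be the sum of the $j$th pair shows that $\det(W^tW)$ is a nonzero polynomial in $U$. The claim follows because $U$ has a density.

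Let $(V_1,V_2)$ have full column rank, where $V_1$ is $p\times k$ with $k\in\{0,N\}$ and $V_2$ is $p\times N$. Let $\Pi_1$ be the projection onto the column space of $V_1$. Define

$$\mathcal G(V_2\mid V_1)=\mathrm{pol}((I-\Pi_1)V_2)\,\Xi^{1/2}+\Pi_1G_0 .$$

Here $\Xi$ is an $N\times N$ standard Wishart matrix with $p-k$ degrees of freedom, and $G_0$ is a $p\times N$ standard normal matrix. They are independent of each other and of everything else.

**Lemma 4.1** (a) *Suppose that the distribution of $V_2$ given $V_1$ is invariant under orthogonal matrices fixing $V_1$. Then $\mathcal G(V_2\mid V_1)$ is standard normal and independent of $V_1$.*

(b) *If $V=(V_1,V_2)$ satisfies $E\|V^tV/p-I\|^2=o(N)$, then $\mathcal G(V_2\mid V_1)\approx V_2$.*

**Proof.** In (a), the polar factor is a uniformly distributed frame in the range of $I-\Pi_1$. The assertion follows from the polar decomposition of a normal matrix.

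For (b), write $\mathrm{pol}(V)=(Q_1,Q_2)$ and $Q_1'=\mathrm{pol}(V_1)$. As in (4.3), $\sqrt pQ_1\approx V_1\approx\sqrt pQ_1'$ and $\sqrt pQ_2\approx V_2$. Also,

$$\|\Pi_1Q_2\|=\|(Q_1'-Q_1)^tQ_2\|\le\|Q_1'-Q_1\|.$$

Thus $(I-\Pi_1)V_2\approx\sqrt pQ_2$. The nearest-point property then gives $\sqrt p\,\mathrm{pol}((I-\Pi_1)V_2)\approx V_2$. Finally, $E\|(\Xi/p)^{1/2}-I\|^2=o(N)$ and $E\|\Pi_1G_0\|^2=kN$. □

We apply the lemma three times. First, put $G=\mathcal G((X-\alpha U)/\beta\mid U)$. The invariance required in (a) was noted in [3]. The pair $(U,(X-\alpha U)/\beta)$ is $W$ multiplied on the right by an orthogonal matrix, so (b) applies by (4.2). Therefore

$$(X,Z)\approx(Y,Z'):=(\alpha U+\beta G,\ \beta U-\alpha G),\tag{4.7}$$

and the pairs of corresponding entries of $Y$ and $Z'$ are i.i.d. copies of $(y,z)$.

Next, put $\widetilde X=\mathcal G(X\mid\emptyset)$ and $\widetilde Z=\mathcal G(Z\mid X)$. By (b), $\widetilde X\approx X$ and $\widetilde Z\approx Z$.

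Let $\mathbb P$ denote the true distribution. Let $\mathbb P_0$ denote the distribution obtained when $P$ is replaced by the standard normal distribution $\gamma$. Under $\mathbb P_0$, the matrix $W$ is left orthogonally invariant. Hence, by (a), $\widetilde X$ is standard normal under $\mathbb P_0$, and $\widetilde Z$ is standard normal and independent of $X$ under $\mathbb P_0$.

**[5] An entropy bound for the posterior distribution.** Write $\mathrm{KL}$ for relative entropy. By (A3), $D_0=\mathrm{KL}(P\|\gamma)$ is finite. Since $(y,z)$ is an orthogonal transformation of $(u,g)$, the chain rule gives

$$D_0=\mathrm{KL}(q\|\gamma)+D_1,\qquad D_1=\mathrm{KL}(P_{y,z}\|q\otimes\gamma).$$

The distribution of $X$ given $U$ is the same under $\mathbb P$ and $\mathbb P_0$. The relative entropy between the two distributions of $(U,X)$ is thus exactly $NpD_0$. By data processing and the chain rule,

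$$\mathrm{KL}(\mathbb P_X\|\mathbb P_{0,X})+E\,\mathrm{KL}(\mathbb P_{\widetilde Z|X}\|\gamma^{\otimes Np})\le NpD_0.$$

Let $\bar q$ be the average of the distributions of the entries of $\widetilde X$ under $\mathbb P$. By (4.7), $\bar q\to q$ weakly. Data processing, superadditivity, convexity and lower semicontinuity of relative entropy give

$$\mathrm{KL}(\mathbb P_X\|\mathbb P_{0,X})\ge\mathrm{KL}(\mathbb P_{\widetilde X}\|\gamma^{\otimes Np})\ge Np\,\mathrm{KL}(\bar q\|\gamma)\ge Np\{\mathrm{KL}(q\|\gamma)-o(1)\}.$$

Subtracting, we obtain

$$E\,\mathrm{KL}(\mathbb P_{\widetilde Z|X}\|\gamma^{\otimes Np})\le Np\{D_1+o(1)\}.\tag{4.8}$$

Fix $\varepsilon\in(0,1)$. By the variational formula for relative entropy, there is a bounded continuous function $\ell$ such that

$$E\,\ell(y,z)-\log\int e^\ell\,d(q\otimes\gamma)\ge D_1-\varepsilon.$$

Replace $\ell(y,z)$ by $\ell(y,z)-\log\int e^{\ell(y,s)}\gamma(ds)$. The new function is still bounded and continuous, and Jensen's inequality gives $E\,\ell(y,z)\ge D_1-\varepsilon$. Moreover, $\kappa(dz\mid y)=e^{\ell(y,z)}\gamma(dz)$ is a probability kernel, and

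$$E\,\mathrm{KL}(P_{z|y}\|\kappa(\cdot\mid y))=D_1-E\,\ell(y,z)\le\varepsilon.\tag{4.9}$$

By (4.7), the average of $E\,\ell(X_{kj},\widetilde Z_{kj})$ over $(k,j)$ tends to $E\,\ell(y,z)$. Subtracting the sum of these expectations from (4.8) gives

$$E\,\mathrm{KL}\Big(\mathbb P_{\widetilde Z|X}\ \Big\|\ \bigotimes_{k,j}\kappa(\cdot\mid X_{kj})\Big)\le Np\{\varepsilon+o(1)\}.\tag{4.10}$$

**[6] Completion of the proof of Theorem 2.1.** We use the transportation inequality of Marton (1986); see also Boucheron, Lugosi and Massart (2013, Chapter 8). It states that any distribution $\lambda$ and any product distribution $\lambda_0$ on $\mathbb R^d$ can be coupled so that the expected number of differing coordinates is at most $\{d\,\mathrm{KL}(\lambda\|\lambda_0)/2\}^{1/2}$.

Apply this conditionally on $X$. By (4.10), there is a matrix $\check Z$ whose entries, given $X$, are independent with distributions $\kappa(\cdot\mid X_{kj})$. It differs from $\widetilde Z$ in an expected fraction at most $\sqrt\varepsilon+o(1)$ of its entries.

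Let $\vartheta$ be truncation to $[-K,K]$, where $K=\varepsilon^{-1/8}$. The entries of $Z$ have bounded fourth moments, so

$$\frac{E\|Z-\vartheta(\check Z)\|^2}{Np}\le C(K^{-2}+K^2\sqrt\varepsilon)+o(1)\le C\varepsilon^{1/4}+o(1).\tag{4.11}$$

Here and in the rest of this step, $C$ does not depend on $\varepsilon$.

The function $h(y)=\int\vartheta(s)\,\kappa(ds\mid y)$ is bounded and continuous. By conditional independence,

$$E[\mathcal A(X,\vartheta(\check Z))\mid X]-\mathcal A(X,h(X))$$

is a diagonal matrix with entries at most $CNK^2/p$ in absolute value. Its squared norm is at most $CN^2K^4/p=o(N)$. Since $E\|B\|^2=O(N)$ by [3], its expected inner product with $B$ is $o(N)$.

By (4.7), $(X,h(X))\approx(Y,h(Y))$. By (4.9) and Pinsker's inequality,

$$E[\{h(y)-\psi(y)\}^2]\le C(K^2\varepsilon+K^{-2})\le C\varepsilon^{1/4}.$$

Insert these approximations and (4.11) into (4.6), using (4.4) and the fact that $B$ is a function of $X$ with bounded operator norm. The result is

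$$E\|B\|^2\le E\langle B,\mathcal A(Y,\psi(Y))\rangle+CN\varepsilon^{1/8}+o(N).$$

The pair $(y,\psi(y))$ has mean zero, covariance matrix $\mathrm{diag}(1,\rho)$ and finite fourth moments. So (4.5) gives $E\|\mathcal A(Y,\psi(Y))\|^2=N\Gamma(\rho)+o(N)$. With $b^2=\limsup E\|B\|^2/N$, we obtain

$$b^2\le b\,\Gamma(\rho)^{1/2}+C\varepsilon^{1/8}.$$

Letting $\varepsilon\to0$ proves the first inequality in (2.4).

It remains to pass to $\mathcal D$. Each entry of $F-a_{1/2}I$ and of $\Sigma_0$ is a mean-zero function of $H\in SO(p)$ with bounded Lipschitz constant. Such a function has tails at most $2e^{-pt^2/C}$ (Meckes 2019, Chapter 5), and hence fourth moment $O(p^{-2})$. Markov's inequality gives $\pi(\mathcal D^c)=O(\sqrt n/p)$.

Projecting an estimator onto $\{A:0\preceq A\preceq C_0I\}$ does not increase its loss and makes the loss at most $C_0^2$. Thus its maximum risk over $\mathcal D$ is at least the Bayes risk minus $O(\sqrt n/p)$. This error is $o(n/p)$, which proves the second inequality. The same argument and [3] give the assertions without (A3). □

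**[7] Covariances of transformed coordinates.** Let $\xi=Fu_1$. For $\phi\in\mathcal T_\nu$, put $L_\phi=E[\phi(\xi)u_1^t]$. Define

$$\Omega_{kl}=\Sigma_{kl}^2+\sum_rF_{kr}^2F_{lr}^2 .$$

The row sums of $\Omega$ are at most $2C_0^2$.

**Lemma 4.2** *For fixed $\phi,\chi\in\mathcal T_\nu$, uniformly on $\mathcal O$,*

$$|(L_\phi)_{kl}-F_{kl}E\phi'(\xi_k)|\le CF_{kl}^2,\tag{4.12}$$

$$|\mathrm{Cov}(\phi(\xi_k),\chi(\xi_l))-(L_\phi L_\chi^t)_{kl}|\le C\,\Omega_{kl}.\tag{4.13}$$

*In particular, $\mathrm{Cov}(\phi(\xi),\chi(\xi))$ has bounded operator norm.*

**Proof.** Since $\phi''$ is bounded, (4.12) follows from Taylor's formula in the $l$th component of $u_1$. The left side of (4.13) vanishes if either function is linear. By bilinearity, it suffices to treat $\phi(x)=e^{isx}$ and $\chi(x)=e^{itx}$, with covariance taken without complex conjugation.

Let $\varphi$ be the characteristic function of $P$. Put

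$$b_r=sF_{kr},\qquad c_r=tF_{lr},\qquad e_r=\varphi(b_r)\varphi(c_r),\qquad d_r=\varphi(b_r+c_r)-e_r .$$

The $L^2$ distance from $e^{ibu}$ to the span of $1$ and $u$ is $O(b^2)$. Hence

$$d_r=E[ue^{ib_ru}]\,E[ue^{ic_ru}]+O(b_r^2c_r^2).\tag{4.14}$$

It follows that $|d_r|\le C|b_rc_r|$ and $\bar e_rd_r=-b_rc_r+O(|b_rc_r|(|b_r|+|c_r|))$. Therefore $\sum_r|d_r|^2\le C\Omega_{kl}$, and the Cauchy–Schwarz inequality gives $|\sum_r\bar e_rd_r|\le C\Omega_{kl}^{1/2}$.

Consider the polynomial $\Theta(\zeta)=\prod_r(e_r+\zeta d_r)$. Since $|e_r|\le1$,

$$|\Theta(\zeta)|^2\le\exp\Big\{2|\zeta|\Big|\sum_r\bar e_rd_r\Big|+|\zeta|^2\sum_r|d_r|^2\Big\}.$$

If $\Omega_{kl}>0$, then $\Theta$ is bounded by a constant on the circle of radius $3C_0\Omega_{kl}^{-1/2}$, which is at least $2$. Cauchy's estimates give

$$|\Theta(1)-\Theta(0)-\Theta'(0)|\le C\Omega_{kl}.$$

This also holds if $\Omega_{kl}=0$, because then every $d_r$ vanishes. Now $\Theta(1)-\Theta(0)$ is the covariance in (4.13), while (4.14) gives $\Theta'(0)=(L_\phi L_\chi^t)_{kl}+O(\Omega_{kl})$. This proves (4.13).

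The last assertion holds because both error matrices have bounded absolute row and column sums. □

**[8] Proof of Theorem 3.1.** For (i), take any sequence $\Sigma\in\mathcal O$ for which the left side of (2.1) is $o(p)$. Fix $\nu$, and let $\phi$ be the projection of $\psi$ onto $\mathcal T_\nu$ in $L^2(q)$. Put $r=E[\phi(y)^2]$. The union of the spaces $\mathcal T_\nu$ is dense, by uniqueness of Fourier transforms, so $r\to\rho$ as $\nu\to\infty$.

Since $\psi$ is orthogonal to $1$ and $y$, so is $\phi$. Also $E[z\phi(y)]=r$. Using $u=\alpha y+\beta z$, $g=\beta y-\alpha z$ and normal integration by parts, we get

$$E[u\phi(y)]=\beta r,\qquad E\phi'(y)=E[g\phi(y)]/\beta=-\alpha r/\beta .$$

For all but $o(p)$ indices $k$, the quantities $F_{kk}-\alpha$, $\Sigma_{kk}-1$ and $\max_{l\ne k}|F_{kl}|$ tend to zero uniformly. For these $k$, Lindeberg's theorem shows that $(\xi_k,u_{1k})$ converges in distribution to $(y,u)$, and the fourth moments are bounded. Thus

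$$E\phi(\xi_k)\to0,\qquad (L_\phi)_{kk}\to\beta r,\qquad E\phi'(\xi_k)\to-\alpha r/\beta .$$

Applying (4.12) off the diagonal, we obtain

$$\|L_\phi-rF_2\|^2=o(p).\tag{4.15}$$

Let $V_1$ and $V_2$ have columns $x_j$ and $\phi(x_j)-E\phi(x_j)$, respectively, for $j\le m$. Put $V=(V_1,V_2)$. By Hölder's inequality,

$$\sum_{k,l}|(\Sigma_0)_{kl}|\,\Omega_{kl}\le Cp^{3/4}\Big\{\sum_{k,l}(\Sigma_0)_{kl}^4\Big\}^{1/4}=o(p).$$

Hence (4.1), (4.13) and (4.15) give

$$E\langle\Sigma_0,\mathcal A(V)\rangle=N\Gamma(r)+o(N).\tag{4.16}$$

We next verify the conditions of (4.5). By Lemma 4.2, $p^{-1}\sum_ke^{it\xi_k}$ has variance $O(p^{-1})$ for each $t$. Its mean tends to $Ee^{ity}$. So the empirical distribution of the $\xi_k$ converges weakly to $q$ in probability. By (3.2), $\|\xi\|^2/p\to1$ in $L^2$.

Consequently, empirical averages of continuous functions of at most quadratic growth converge in probability. They also converge in $L^2$, being dominated by $C(1+\|\xi\|^2/p)$. Thus $w_1^tw_1/p\to\mathrm{diag}(1,r)$ in $L^2$. Lemma 4.2 gives $\|E[w_1Mw_1^t]\|^2=O(p)$. Therefore

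$$E\|\mathcal A(V)\|^2=N\Gamma(r)+o(N).\tag{4.17}$$

It remains to account for the centering. Let $\widehat V=(\Phi_{\rm id},\Phi_\phi)$, where ${\rm id}(x)=x$. Then $\mathcal A(\widehat V)\in\mathcal L$ for large $n$. Since $\phi$ is Lipschitz,

$$\|\widehat V-V\|^2\le Cm(\|\bar x\|^2+\|\bar v_2\|^2),$$

where $\bar v_2$ is the average column of $V_2$. Hence $E\|\widehat V-V\|^4=O(p^2)$. Also, by Lemma 4.2,

$$E\|V\|_{\rm op}^4\le E\|V^tV\|^2=O(Np^2+N^2p)=O(Np^2).$$

These bounds give

$$E\|\mathcal A(\widehat V)-\mathcal A(V)\|^2\le Cp^{-2}E\big[\|V\|_{\rm op}^2\|\widehat V-V\|^2+\|\widehat V-V\|^4\big]=O(N^{1/2}).$$

The difference $\mathcal A(\widehat V)-\mathcal A(V)$ has rank at most $4m$, so its expected nuclear norm is $O(N^{3/4})$. Thus (4.16) and (4.17) hold for $\widehat V$ as well. Lemma 3.1 shows that the lower limit of the gain is at least $\Gamma(r)$. Letting $\nu\to\infty$ proves (i).

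For (ii), note that $\mathcal L$ contains $\widehat\Sigma_\tau$ computed from the first $m$ observations. Apply Lemma 3.1 and Proposition 2.1.

For (iii), let the two eigenvalues be $\lambda_1$ and $\lambda_2$. Then $F-a_{1/2}I=\Sigma_0/(\sqrt{\lambda_1}+\sqrt{\lambda_2})$. Given a sequence in $\mathcal O$, pass to a subsequence along which $p^{-1}\sum_{k,l}(\Sigma_0)_{kl}^4$ converges. If the limit is zero, the proof of (i) applies.

If the limit is positive, put $A=(S_1-a_1I)\circ(S_2-a_1I)\circ(S_3-a_1I)\in\mathcal L$. By independence,

$$E\langle\Sigma_0,A\rangle=\sum_{k,l}(\Sigma_0)_{kl}^4\ge p/C,\qquad E\|A\|^2\le\sum_{k,l}\{(\Sigma_0)_{kl}^2+C/n\}^3\le C(p+p^2/n^3).$$

Using the best constant multiple of $A$ in (3.1), we find that the gain is at least $\min(p/n,n^2)/C-o(1)$. This tends to infinity, which proves (iii). □

**[9] Proof of Theorem 3.2.** Let $U_c$ and $X_c$ consist of the first $m$ columns of $U$ and $X$, with their average columns subtracted. Then $X_c=FU_c$ is observed. Enumerate the countable set $\mathcal U$ of nonzero matrices obtained by centering a $p\times m$ matrix with entries in the given countable set. Let $U'$ be the first member of $\mathcal U$ for which $U'^tX_c$ is symmetric, and put $U'=0$ if there is none. If $U_c\ne0$, then $U_c$ itself has this property.

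Fix $A_1,A_2\in\mathcal U$ such that $\mathrm{rank}A_1\ge2$ and $A_2$ is not a multiple of $A_1$. We claim that $A_2^tFA_1$ is symmetric only on a $\pi$-null set.

Otherwise, by analyticity on the connected group $SO(p)$, it is symmetric on the whole orbit. The orbit of a nonscalar symmetric matrix with nonzero trace spans all symmetric matrices. So $A_2^t\zeta\zeta^tA_1$ is symmetric for every $\zeta\in\mathbb R^p$. This means that $A_2^t\zeta=\lambda(\zeta)A_1^t\zeta$ whenever $A_1^t\zeta\ne0$. If $A_1^t\zeta$ and $A_1^t\zeta'$ are linearly independent, considering $\zeta+\zeta'$ shows that $\lambda(\zeta)=\lambda(\zeta')$. Since $\mathrm{rank}A_1\ge2$, the function $\lambda$ is constant, which is a contradiction.

Let $\mathcal N$ be the countable union of these null sets. For $\Sigma\notin\mathcal N$, the matrix $U'$ is a nonzero multiple of $U_c$ whenever $\mathrm{rank}\,U_c\ge2$. The rank is smaller with probability at most $e^{-p/C}$, as is seen by considering disjoint pairs of rows.

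Take $\mathcal L$ to be the span of $I$, $X_cX_c^t$, $X_cU'^t+U'X_c^t$ and $U'U'^t$. Outside the exceptional event, it contains $\mathcal A(X_c,F_2U_c)$. On that event we use $\mathrm{dist}(\Sigma,\mathcal L)^2\le Cp$, whose contribution to the risk is negligible.

Let $V$ consist of the first $m$ columns of $X$ and of $Z$. By (3.2), (4.1) and (4.5), relations (4.16) and (4.17) hold with $r=1$, uniformly on $\mathcal O$. Centering is handled as in [8]. Lemma 3.1 now gives the lower bound $\Gamma(1)$ for the gain, and Theorem 2.1 gives the matching upper bound for its average. □

## 5 Concluding Remarks

Under (A1) and (A2), ridge-type shrinkage attains the best limiting gain among all rules which modify only the sample eigenvalues. For normal data, it also attains the minimax gain among all estimators. For every other component distribution of finite entropy, the minimax gain over matrices with diffuse entries is the strictly larger number $\Gamma(\rho)$, and it is attained by a least squares combination of covariance matrices of transformed data.

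The improvement relies on independent components and on the symmetric root in (1.1). We do not claim it for an arbitrary root of $\Sigma$, or under factorization of moments alone. Three problems remain open here: the minimax gain over all of $\mathcal O$ for non-normal data with more than two distinct eigenvalues, the best average gain when $P$ is neither discrete nor of finite entropy, and the exact limiting risk at a fixed ratio $p/n$. In the last case the number of constraints (2.5) is comparable with the number of unknown components, so the argument of step [5] no longer applies.
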